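# Fast and Fair Wait-Free Locks without Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-David and Blelloch gave a randomized wait-free tryLock operation, which takes a set of locks and a non-nested critical section. We prove their main theorem with a simpler algorithm and a short, self-contained analysis. The setting is theirs. The scheduler is oblivious and attempts are chosen adaptively. The algorithm knows bounds $\kappa$ on the point contention of a lock, $L$ on the locks per attempt, and $T$ on the length of a critical section. Each attempt takes $O(\kappa^2L^2+\kappa LT)$ steps, which is within their bound of $O(\kappa^2L^2T)$. It succeeds with probability at least $1/(\kappa L)$, whatever happened before it began. The algorithm uses no priorities and no active set object: a contender raises a flag with probability $1/(\kappa L)$ and wins if no conflicting flag is seen.

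## 1 Introduction

A process that stalls while holding a lock blocks everyone who needs that lock. Wait-free locks avoid this by letting other processes complete the critical section for the holder. The hard case arises when a process needs several locks at once.

The dining philosophers show why. A philosopher may help a neighbor to eat, but that neighbor may be waiting for the next one, and so on around the table. To eat in constant expected time, the philosophers must cut such chains without always sacrificing the same diner. Ben-David and Blelloch [5] showed how to do so for arbitrary lock sets. We give a new proof of their main theorem, with a slightly better step bound.

**Theorem 1.1.** *Suppose that at most $\kappa$ attempts are live on any lock at once, that each attempt names at most $L$ locks, and that each critical section takes at most $T$ steps. Suppose the algorithm knows these bounds. Critical sections may use reads, writes and CAS, with races, but may not call tryLock. Then tryLock has a wait-free implementation from reads, writes and CAS that satisfies mutual exclusion and has the following properties against an oblivious scheduler and an adaptive player adversary.*

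- ***Step Bound.*** *Every attempt takes $O(\kappa^2L^2+\kappa LT)$ steps, and hence $O(\kappa^2L^2T)$ steps.*
- ***Fairness Bound.*** *Every attempt succeeds with probability at least $1/(\kappa L)$, conditioned on any history up to its invocation, including the outcomes of earlier attempts by the same process.*

A process that retries therefore succeeds within $O(\kappa^3L^3T)$ expected steps. For the philosophers $\kappa=L=2$, so an attempt to eat takes constant time and succeeds with probability at least $1/4$.

The proof in [5] builds a linearizable active set, then a set-regular multi active set, and then a competition in which attempts compare random priorities and eliminate one another. We replace the two set objects by a plain array per lock, and the competition by one test: is any other flag raised? Safety then takes one paragraph, and fairness reduces to the chance that one coin shows heads while $\kappa L-1$ others show tails. We also prove in full that helpers can safely share a critical section, so no result of [5] is assumed.

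Section 6.2, which Theorem 1.1 does not need, raises the success probability to $1/2$ under the same assumptions and step bound.

## 2 Assumptions and Approach

**Adversarial assumptions.** As in [5], there are two adversaries. The *scheduler* fixes the interleaving of the processes in advance. The *player adversary* watches the execution and decides when attempts start and what they request.

**Flags instead of priorities.** With priorities, a strong contender must be able to defeat a weak one, and must deal with a weak one that has already won. We instead let every contender stay out with probability $1-1/(\kappa L)$. Collisions are then rare enough that everyone involved in one may simply lose. This costs a constant factor in the success probability, which we recover by letting an attempt make up to six *trials*.

**Our approach.** The player adversary could try to aim a trial at a flag that it knows to be raised. We prevent this with two ideas taken from [5]. First, before tossing its coin, a trial helps every raised flag on its locks to come down. Coins tossed before the trial began are then harmless. Second, delays give every trial the same length. Whether a trial is present when another one tosses is then settled before its own coin is known.

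## 3 Related Work

**Wait-free locks.** The closest work is [5]. We take from it the model, the two ideas above, and the use of one write to enter all competitions at once. Our *rivals* are an analogue of its potential threateners. That paper also proves a fairness bound in terms of per-lock contention (see Section 6.2), and treats unknown $\kappa$ and $L$, which we do not.

Aeini, Bencivenga, Giakkoupis and Woelfel [2] have since given other randomized wait-free locks. We know their paper only through its citation in [7] and cannot compare proofs with it. Che [7] gives a deterministic wait-free lock using fetch-and-increment and an atomic minimum operation. It assumes idempotent critical sections and does not support acquiring several locks.

**Randomization and flags.** Participating with probability inverse to the contention, and succeeding when alone, is the rule of ALOHA [1]. It is also close to the marking step in Luby's independent set algorithm [9]. Raising one's own flag before inspecting the others is classical in mutual exclusion; see Lamport [8]. Our way of claiming array slots is long-lived renaming by test-and-set, as in Moir and Anderson [11].

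**Lock-free locks and idempotence.** Helping inside locks goes back to Turek, Shasha and Prakash [12] and to Barnes [4]. Section 5 uses the shared log of Ben-David, Blelloch and Wei [6]. Their construction does not return the result of a CAS, or allow a CAS to race with a write. We handle these cases with two known devices. A write installs a fresh copy of the object, following Aghazadeh, Golab and Woelfel [3]. A CAS links a node and then advances a pointer, as in the queue of Michael and Scott [10].

## 4 Model and Preliminaries

Processes communicate by atomic reads, writes and CAS. Every instruction, local or shared, counts as a *step*. A process can allocate fresh records, and we ignore memory reclamation. As in [5], a process can count its own steps and delay until the count reaches a given value.

The *schedule* is a fixed function from time to the process that takes the next step. The *history* records all memory operations, invocations and responses, with their arguments and results. The player adversary chooses attempts as a function of the history. A random value enters the history only when it is written, so we treat drawing and writing it as one step, like the reveal step of [5].

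An *attempt* is a call to tryLock with a set of locks and a *thunk*, which is the critical section packaged as a procedure without arguments. A call is *live* from its invocation to its response. The bounds $\kappa$, $L$ and $T$ hold in every execution, and we write

$$n=\kappa L .$$

Success probabilities refer to attempts whose process is scheduled long enough to complete them. Other processes may stop forever. Attempts are independent in the sense that the fairness bound holds conditionally on the entire past. In particular, the successes of a process stochastically dominate independent coins of bias $1/n$.

Several processes may execute the same thunk, and each such execution is a *run*. The *interval* of a thunk begins when its first run starts and ends when a run first finishes. The following two requirements are those of [5].

**Definition 4.1 (Idempotence).** A thunk is *idempotent* if, in every execution, we can select steps from its runs so that deleting its other steps leaves a valid history in which the selected steps form one run, ignoring process names. If some run finishes, the selection must end with the last step of the first run to finish.

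**Definition 4.2 (Mutual Exclusion with Idempotence).** The thunk of a failed attempt has no run, and the thunk of a successful attempt has a finished run. Thunks of distinct attempts that share a lock have disjoint intervals.

## 5 Making Thunks Idempotent

We first implement the application's memory without ever using the result of a primitive CAS. A log then makes all runs of a thunk agree. This section involves neither locks nor probability.

### 5.1 Simulating Memory

A *swing* is a CAS whose result is discarded. Each application location `x` points to a *box*, which points to a *cell* holding the value. All accesses to application memory, inside or outside thunks, use Algorithm 1.

```
   struct Cell: val (immutable), next (initially null)
   struct Box:  cur (points to a Cell)

 1 simRead(x):
 2   b = x;  c = b.cur
 3   return c.val

 4 simWrite(x, v):
 5   b = x
 6   swing(x, b, new Box(new Cell(v)))

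 7 simCAS(x, old, v):
 8   b = x;  c = b.cur
 9   if c.val != old or old == v: return (c.val == old)
10   mine = new Cell(v)
11   swing(c.next, null, mine)
12   s = c.next
13   swing(b.cur, c, s)
14   return (s == mine)
```
**Algorithm 1: Simulated Memory**

**Observation 5.1.** *Once `swing(w, a, a')` has been executed, successfully or not, `w` never holds `a` again.*

*Proof.* In every swing, `a'` was allocated after `a`, where `null` counts as oldest. On Line 13 this holds because `s` was allocated by an operation that had already read `c`. So no word returns to an earlier value. Also, a swing is issued only after `w` has held `a`. Thus `w` either has already left `a` or leaves it now. ∎

**Lemma 5.2.** *Algorithm 1 is linearizable.*

*Proof.* Fix `x`. First consider the reads and CASes that obtain the same box `b`, and view `b` as a register with value `b.cur.val`. An operation that returns on Line 3 or 9 takes effect when it reads `b.cur`. Any other CAS that read cell `c` takes effect when `b.cur` moves from `c` to `c.next`. By Observation 5.1, this happens after its Line 8 and no later than its Line 13.

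Among the CASes that share this moment, put first the one that allocated `c.next`. It correctly returns true. The others expect `c.val`, which differs from `c.next.val` by the test on Line 9, so they correctly return false. This is a legal order for the register `b`.

Now suppose that `x` moves from `b` to `b'` at time $t$. Every operation that obtained `b` began before $t$. If any of these reads and CASes take effect after $t$, move them to just before $t$, keeping their order. After them, at time $t$, place the writes that obtained `b`, ending with the one that allocated `b'`. By Observation 5.1, none of these writes returned before $t$.

Drop the unfinished operations that received no point. Every remaining operation takes effect while it is live, and the order consists of one block per box. Each block is a legal sequence for its box. If the box was replaced, the block ends with writes, the last of which writes the initial value of the next box. The whole order is therefore legal. ∎

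### 5.2 Sharing a Log

Rewrite the thunk using Algorithm 1 and give it an array `log` of $O(T)$ entries, each holding a reserved value `empty`. When a run performs its $i$-th read or allocation and obtains `r`, it executes `CAS(log[i], empty, r)`. It then reads `log[i]` and continues with that value in place of `r`. Any random choices of the thunk are logged in the same way.

**Theorem 5.3.** *The logged thunks are idempotent, their simulated operations are linearizable, and each run takes $O(T)$ steps.*

*Proof.* Swings return nothing, and all other results come from the log. So all runs of a thunk follow the same sequence $o_1,o_2,\dots$ of reads, allocations and swings, with the same arguments. Select the earliest copy of each swing. For each read or allocation, select the copy whose result entered the log. Also select the first CAS and first read of each log entry, the first invocation, and the first response.

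No run gets past $o_i$ before the selected copy of $o_i$ has occurred. Hence the selected steps occur in program order, and they end when the first run finishes. The proof of Observation 5.1 uses only this order, so it still applies.

The unselected steps can now be deleted. Reads change nothing, unlogged records are never used, later CASes on a log entry fail, and later copies of a swing fail by Observation 5.1. This proves idempotence. Deleting these steps for all thunks leaves an execution in which each thunk runs once, and Lemma 5.2 applies to it. Each simulated operation costs $O(1)$ steps. ∎

## 6 The Lock Algorithm

Algorithm 2 represents a lock by an array of $\kappa$ slots. Each trial creates a fresh *descriptor*, which we identify with the trial. Its state is `down`, `up`, `won` or `done`. A descriptor is *raised* while its state is `up` or `won`, and it *wins* if its state ever becomes `won`. Two distinct trials are *neighbors* if they share a lock.

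A trial claims a slot in each of its locks and finishes the raised descriptors it finds there. It then executes Line 18, its *toss*, and finishes itself. The delays use $W=c\,n(n+T)$, for a sufficiently large constant $c$.

```
   struct Lock:       slot[1..κ] (initially null)
   struct Descriptor: locks, thunk, log, state

 1 scan(locks):
 2   for each ℓ in locks and each i = 1..κ:
 3     q = ℓ.slot[i]
 4     if q != null and q.state is in {up, won}: report q
 5   return the list of reported descriptors

 6 finish(p):
 7   if scan(p.locks) contains some q != p: v = down  else: v = won
 8   CAS(p.state, up, v)
 9   if p.state == won:
10     run p.thunk with p.log
11     p.state = done

12 trial(locks, thunk):
13   p = new Descriptor(locks, thunk, empty log, down)
14   for each ℓ in locks:
15     try CAS(ℓ.slot[i], null, p) for i = 1, 2, ... until one succeeds
16   for each q in scan(locks): finish(q)
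17   delay until this trial has taken W steps
18   p.state = up with probability 1/n (heads), else down (tails)
19   finish(p)
20   write null to the slots claimed on Line 15
21   delay until this trial has taken 2W steps
22   return (p.state == done)

23 tryLock(locks, thunk):
24   repeat 6 times: if trial(locks, thunk): return true
25   return false
```
**Algorithm 2: Lock Algorithm**

**Theorem 6.1.** *Line 15 always succeeds at some $i\le\kappa$, and every attempt takes $O(\kappa^2L^2+\kappa LT)$ steps.*

*Proof.* Fix a lock, and let $N_i$ count the trials that hold, or are about to try, a slot of index at least $i$. We show by induction on $i$ that $N_i\le\kappa-i+1$ at all times. For $i=1$ this is the contention bound. The count $N_{i+1}$ grows only when a CAS on slot $i$ fails. At that moment the holder of slot $i$ is counted in $N_i$ but not in $N_{i+1}$, so $N_{i+1}\le N_i-1$. Hence $N_{\kappa+1}=0$.

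A scan takes $O(n)$ steps and returns at most $n$ descriptors. The function `finish` is not recursive and takes $O(n+T)$ steps by Theorem 5.3. So for $c$ large enough, both delays are reached before their deadlines, and an attempt takes $O(W)$ steps. ∎

**Delays.** Every trial tosses, and returns, a fixed number of its own steps after it starts. Since the schedule is fixed, we get the following.

**Observation 6.2.** *Once a trial has started, the times of its toss and its response are determined. They may be infinite if its process stops.*

### 6.1 Safety and Fairness

We start with the life cycle of a descriptor.

**Lemma 6.3.** *For every descriptor $p$:*

1. *The times at which $p$ is raised, if any, form one interval that begins at its toss. Every call to `finish(p)` begins after the toss.*
2. *After any call to `finish(p)` returns, $p$ is never raised.*
3. *While $p$ is raised, it is live. A scan that includes one of $p$'s locks returns $p$ if $p$ is raised throughout the scan.*

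*Proof.* Only the toss writes `up`. Line 8 changes only the state `up`, and Line 11 is reached only after `won` has been read. So after heads the state follows either `up` → `down` or `up` → `won` → `done`, and after tails it stays `down`. The caller of `finish(p)` has either made $p$'s toss or seen $p$ raised. This proves (1).

After Line 8 the state is not `up`, and if it is `won` on Line 9, the caller sets it to `done`. This proves (2). By Line 19, $p$ is therefore raised only between its toss and Line 20. During that time it is live and holds all its slots, which proves (3). ∎

**Theorem 6.4.** *Algorithm 2 satisfies mutual exclusion with idempotence.*

*Proof.* By Lemma 6.3, a completed trial returns true exactly when it wins. So a failed attempt has no winning trial and no run. A successful attempt has exactly one winning trial, whose state became `done` after a finished run. The interval of a thunk lies within the period in which its descriptor has state `won`. Suppose that neighbors $p$ and $q$ both have state `won` at time $u$, and that $q$ tossed first. The scan that made $p$ win ran between $p$'s toss and $u$, so $q$ was raised throughout it. That scan returned $q$, and Line 7 chose `down`, a contradiction. ∎

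For fairness, call $q$ a *rival* of $p$ if $q$ is a neighbor of $p$, is live at $p$'s toss, and tosses after $p$ starts. At $p$'s toss, each of its locks has at most $\kappa-1$ other live trials. So $p$ has at most $L(\kappa-1)\le n-1$ rivals in every execution.

**Lemma 6.5.** *If $p$'s state changes from `up` to `down`, then some rival of $p$ tossed heads.*

*Proof.* The scan responsible for the change ran while $p$ was `up`, and it saw a raised neighbor $q$. So $p$ and $q$ are both raised at some time $u$.

Suppose $q$ tossed before $p$ started. Then $q$ was raised throughout $p$'s scan on Line 16, so $p$ completed `finish(q)` before its own toss, and hence before $u$. This contradicts Lemma 6.3(2). So $q$ tossed after $p$ started, and by symmetry $p$ tossed after $q$ started. Since $q$ is still live at $u$, it was live at $p$'s toss. Thus $q$ is a rival, and it tossed heads because it is raised. ∎

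**Lemma 6.6.** *Conditioned on any history up to its start, a trial $p$ wins with probability at least $\frac1n\left(1-\frac1n\right)^{n-1}$.*

*Proof.* By Observation 6.2, the history fixes the time of $p$'s toss. By the same observation, whenever another trial is about to toss, the past already determines whether it is a rival of $p$.

Generate the rest of the execution as follows. Draw independent coins $X_0,\dots,X_{n-1}$, each showing heads with probability $1/n$, and keep them hidden. Trial $p$ uses $X_0$, the $i$-th rival to toss uses $X_i$, and all other tosses use further independent coins. Each toss uses a coin that has not yet been examined, and the choice of coin depends only on the past. The execution therefore has the correct distribution.

With the stated probability, $X_0$ is heads and $X_1,\dots,X_{n-1}$ are tails. In that case $p$ becomes `up`, and by Lemma 6.5 it can leave that state only by winning. It does so by the end of Line 19. ∎

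**Theorem 6.7.** *Conditioned on any history up to its invocation, an attempt succeeds with probability at least $1/(\kappa L)$.*

*Proof.* If $n=1$, the first trial tosses heads and has no rivals, so it wins. If $n\ge2$, then $(1-1/n)^{n-1}\ge 1/e>1/3$. Applying Lemma 6.6 to each trial in turn, all six fail with probability at most

$$\left(1-\frac1{3n}\right)^6\le e^{-2/n}\le\frac{1}{1+2/n}=1-\frac{2}{n+2}\le1-\frac1n. \qquad ∎$$

Theorems 5.3, 6.1, 6.4 and 6.7 together prove Theorem 1.1.

### 6.2 Succeeding with Constant Probability

Helping is the only expensive part of a trial, and it is enough to do it once per attempt.

**Theorem 6.8.** *Under the assumptions of Theorem 1.1, the conditional success probability can be raised to $1/2$, with $O(\kappa^2L^2+\kappa LT)$ steps per attempt.*

*Proof.* Change `trial` in three ways.

- Heads has probability $\varepsilon=1/(8n)$.
- Line 16 only scans. If the scan returns anything, the toss writes `down` whatever the coin shows.
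- The two delays are replaced by shorter ones. They put each slot read of that scan, the toss, each write on Line 20, and the response at fixed offsets from the trial's start. A trial now takes $O(n+T)$ steps.

An attempt first finishes every descriptor in `scan(locks)` and delays until it has taken $W$ steps. It then makes up to $16n$ trials $p_1,p_2,\dots$, stopping at the first win. This takes $O(n(n+T))$ steps. The proofs of Lemma 6.3 and Theorem 6.4 are unchanged. Lemma 6.5 also holds: a scan on Line 16 that returns $q$ now contradicts $p$ being raised.

Fix the history up to the invocation, and fix $j\le16n$. The times at which $p_j$ is due to read slots on Line 16 and to toss are now determined. Consider the trials of other attempts that share a lock with ours and toss after our invocation. Call such a trial *relevant* if it is live when $p_j$ is due to toss, or holds a slot when $p_j$ is due to read that slot. At most $2n$ trials are relevant. Relevance is determined before a trial tosses, because by then its slots are claimed and its release times are fixed.

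As in Lemma 6.6, with probability at least $(1-\varepsilon)^{j-1}\varepsilon(1-\varepsilon)^{2n}$ the attempt's first heads occurs in $p_j$ and every relevant trial tosses tails. Suppose this happens. By Lemma 6.3, no neighbor that tossed before the invocation is raised after the initial helping. Anything returned by $p_j$'s scan on Line 16 would therefore be relevant, so the scan is empty and $p_j$ becomes `up`. Its rivals are all relevant, so it wins by Lemma 6.5.

These events are disjoint for different $j$. The attempt thus succeeds with probability at least

$$\bigl(1-(1-\varepsilon)^{16n}\bigr)(1-\varepsilon)^{2n}\ge(1-e^{-2})\cdot\tfrac34>\tfrac12. \qquad ∎$$

Retrying this variant succeeds in $O(\kappa^2L^2+\kappa LT)$ expected steps. Ben-David and Blelloch also prove a bound of $1/C$, where $C$ is the sum of the contention bounds of the attempt's own locks. Theorem 6.8 meets that bound whenever $C\ge2$.

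## 7 Discussion

Of the machinery in [5], the main theorem needs only idempotence, helping before competing, and fixed delays. Once contenders usually abstain, a competition can be decided by a scan that need not be atomic. The fairness proof concerns only primitive memory operations, so it does not have to account for the effect of implemented objects on probabilities.

The price is that the coin is tuned to the bound $\kappa L$. An attempt can fail even when it runs alone, whereas priorities adapt to the actual contention. We leave open whether flags can be made adaptive just as simply, and whether they extend to unknown bounds, nested locks or an adaptive scheduler.

## References

[1] N. Abramson. The ALOHA system: another alternative for computer communications. AFIPS Fall Joint Computer Conference, 1970.

[2] K. Aeini, D. Bencivenga, G. Giakkoupis and P. Woelfel. Simple and efficient randomized wait-free locks. PODC 2026, 48–57.

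[3] Z. Aghazadeh, W. Golab and P. Woelfel. Making objects writable. PODC 2014.

[4] G. Barnes. A method for implementing lock-free shared-data structures. SPAA 1993.

[5] N. Ben-David and G. E. Blelloch. Fast and fair randomized wait-free locks. PODC 2022. arXiv:2108.04520.

[6] N. Ben-David, G. E. Blelloch and Y. Wei. Lock-free locks revisited. PPoPP 2022. arXiv:2201.00813.

[7] T. Che. Wait-free locks should not fear later arrivals. arXiv:2607.16571, 2026.

[8] L. Lamport. The mutual exclusion problem, part II: statement and solutions. *Journal of the ACM* 33(2), 1986.

[9] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM Journal on Computing* 15(4), 1986.

[10] M. M. Michael and M. L. Scott. Simple, fast, and practical non-blocking and blocking concurrent queue algorithms. PODC 1996.

[11] M. Moir and J. H. Anderson. Wait-free algorithms for fast, long-lived renaming. *Science of Computer Programming* 25(1), 1995.

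[12] J. Turek, D. Shasha and S. Prakash. Locking without blocking: making lock based concurrent data structure algorithms nonblocking. PODS 1992.
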